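# A Short Proof of the L¹-Difference Theorem for Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Feigenbaum, Kannan, Strauss, and Viswanathan showed that the $L^1$ difference $\sum_i|a_i-b_i|$ of two integer-valued functions can be approximated in one pass and small space, provided that each function value is given at most once, in any order. We give a short, self-contained proof of their theorem, with their asymptotic space and time bounds and in their machine model.

The proof uses a $\pm1$ walk $S$, defined by comparing base-4 digits with a random seed. The squared increment $(S(a)-S(b))^2$ has mean $|a-b|$ and is at most $18|a-b|$ for *every* seed. It therefore suffices to replace each value $c$ in the stream by $S(c)$ and apply the second-moment sketch of Alon, Matias, and Szegedy.

## 1 Introduction

Suppose that two routers report traffic counts $a_i$ and $b_i$ for a large number of flows $i$, and that the reports are too long to store. A natural measure of their disagreement is $F_1=\sum_i|a_i-b_i|$. Feigenbaum, Kannan, Strauss, and Viswanathan [FKSV99] showed how to estimate $F_1$ in one pass. We prove their main theorem in the following form.

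> Let $a$ and $b$ be functions from a domain of size $n$ to $\{0,\dots,M\}$, where $n,M\ge2$ are known, and let $0<\epsilon<1$ and $0<\delta\le1/2$. Suppose that each nonzero value of each function appears exactly once in a stream, in arbitrary order. Then a one-pass algorithm outputs $W$ such that $|W-F_1|\le\epsilon F_1$ with probability at least $1-\delta$. It uses $O((\log n+\log M)\log(1/\delta)/\epsilon^2)$ bits of space and $O(\log n+\log(M)\log(1/\delta)/\epsilon^2)$ word operations per item.

These bounds imply the ones stated in [FKSV99], namely space $O(\log(M)\log(n)\log(1/\delta)/\epsilon^2)$ and time $O(\log(n)\log\log(n)+\log(M)\log(1/\delta)/\epsilon^2)$. Our contribution is the proof. We do not claim the bounds as new, and we use a constant factor more counters.

Most of the original proof is spent bounding the fourth moment of an interval sum of pseudorandom signs. It cancels quadruples of indices against one another, solves a recurrence, and obtains its final constant by computer search. We replace all of this by one observation:

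> Written in base 4, the signs factor over digits, and every aligned block of $4^k$ of them sums to exactly $\pm2^k$. Hence the sum over any interval is at most a constant times the square root of its length, whatever the seed.

This bound never fails, so all indices $i$ can share one sequence of signs. That also removes the original construction's hierarchy of seeds and the case analysis that goes with it.

Section 2 fixes the model. Section 3 contains the whole proof and uses no result from the streaming literature. Section 4 credits the sources of the ingredients and compares other proofs.

## 2 Models of Computation

### 2.1 The Streaming Model

The input is a sequence of tuples $(i,a_i,+1)$ and $(i,b_i,-1)$ with $0\le i<n$ and $0\le a_i,b_i\le M$. Each index $i$ has at most one tuple of each kind, and a missing value is zero. The input is fixed before the algorithm draws its random bits. We count bits of workspace, including stored random bits, and time per tuple. As in [FKSV99], time spent before and after the stream is not charged.

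### 2.2 Arithmetic and Bit Complexity

We use the machine of [FKSV99, Section 2.3]. A word has at least $\max(\log n,\log M)$ bits. Besides ordinary control flow, the unit-cost operations are copying, one-place shifts, bitwise Boolean operations, addition, subtraction, and counting the ones in a word. Multiplication is not among them. Logarithms are to base 2.

## 3 The L¹ Difference of Functions

### 3.1 An Approach to Solving the Problem

Sums of squares are easy to sketch [AMS96]. We therefore look for a random function $S$ such that
$$Q=\sum_i\bigl(S(a_i)-S(b_i)\bigr)^2$$
is a good substitute for $F_1$. We will have $E[Q]=F_1$ and, always, $Q\le18F_1$. The first fact makes the sketch of $Q$ an unbiased estimate of $F_1$, and the second controls its variance.

### 3.2 Construction of Random Variable Families

Let $m$ be the least integer with $4^m>M$, and write $j_0,\dots,j_{m-1}$ for the base-4 digits of $j$, least significant first. Choose a seed $s\in\{0,1,2,3\}^m$ uniformly, and define
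$$w_k(d)=\begin{cases}-1&d=s_k\\+1&d\ne s_k,\end{cases}\qquad V_j=\prod_{k<m}w_k(j_k),\qquad S(c)=\sum_{0\le j<c}V_j .$$
Thus $V_j$ has one factor $-1$ for each digit in which $j$ agrees with $s$.

The four values of $w_k$ add up to 2. Summing over $k$ free digits therefore gives
$$\sum_{0\le j<4^k}\ \prod_{t<k}w_t(j_t)=2^k. \tag{1}$$
Call an interval $[q4^k,(q+1)4^k)\subseteq[0,4^m)$ a *$k$-block*. On a $k$-block the lowest $k$ digits run freely and the others are fixed. By (1), the $V_j$ in a $k$-block sum to $\pm2^k$.

**Proposition 1** *For all integers $a,b,c\in[0,M]$:*

1. $E[(S(a)-S(b))^2]=|a-b|$.
2. $(S(a)-S(b))^2\le18|a-b|$ *for every seed.*
3. *$S(c)$ can be computed in $O(\log M)$ time and $O(\log M)$ bits.*

**Proof.** Assume $a\le b$, so that $S(b)-S(a)=\sum_{a\le j<b}V_j$.

*Part 1.* Let $j\ne j'$, and pick $k$ with $j_k\ne j'_k$. The factor $w_k(j_k)w_k(j'_k)$ equals $-1$ for exactly two of the four values of $s_k$, and it is independent of the other factors of $V_jV_{j'}$. So $E[V_jV_{j'}]=0$. When we expand the square, only the $b-a$ terms $V_j^2=1$ contribute.

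*Part 2.* Remove at most three points from each end of $[a,b)$ so that the remainder is a union of 1-blocks. Then remove at most three 1-blocks from each end so that the remainder is a union of 2-blocks, and continue until nothing is left. This partitions $[a,b)$ into blocks. If $n_k$ of them are $k$-blocks, then $n_k\le6$ and $\sum_kn_k4^k=b-a$. Each $k$-block contributes $\pm2^k$, so
$$(S(b)-S(a))^2\le\Bigl(\sum_kn_k2^k\Bigr)^2=\sum_kn_k2^k\Bigl(n_k2^k+2\sum_{t<k}n_t2^t\Bigr)\le\sum_kn_k2^k\cdot18\cdot2^k=18(b-a).$$

*Part 3.* Let $p_k$ be the sum of $\prod_{t<k}w_t(j_t)$ over $0\le j<(c\bmod4^k)$. Then $p_0=0$ and $p_m=S(c)$. Splitting the sum for $p_{k+1}$ according to the digit $j_k$ and using (1), we get
$$p_{k+1}=2^k\sum_{0\le d<c_k}w_k(d)+w_k(c_k)\,p_k. \tag{2}$$
Each of the $m$ steps takes at most one negation and three additions or subtractions of $2^k$. The digits and the power $2^k$ are maintained by shifts. ∎

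We also need the signs used in [AMS96], which come from BCH codes (see [AS92]). We include their standard analysis.

Let $D=\lceil\log(n+1)\rceil$, and identify the field $GF(2^D)$ with $\{0,1\}^D$ by a basis over $GF(2)$. Give the indices $i$ distinct labels $x_i\in GF(2^D)$. Unless we say otherwise, $x_i$ is the binary expansion of $i$. Choose $r\in\{0,1\}^{2D}$ uniformly, and put
$$\xi_i=(-1)^{r\cdot(x_i,\,x_i^3)},$$
where the dot is the inner product of bit strings.

**Proposition 2 ([AMS96])** *For fixed reals $\Delta_i$, let $Z=\sum_i\xi_i\Delta_i$ and $Q=\sum_i\Delta_i^2$. Then $E[Z^2]=Q$ and $E[Z^4]\le3Q^2$.*

**Proof.** A product of $\xi$'s has mean 1 if the corresponding vectors $(x_i,x_i^3)$ sum to zero, and mean 0 otherwise. Two such vectors sum to zero only when their indices are equal, so $E[Z^2]=Q$.

Suppose that four of them, with labels $x,y,z,u$, sum to zero. Then $u=x+y+z$, and in characteristic 2,
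$$0=x^3+y^3+z^3+(x+y+z)^3=(x+y)(y+z)(z+x).$$
So two of $x,y,z$ coincide, and $u$ equals the third. Thus the only terms that contribute to $E[Z^4]$ are those whose indices form two equal pairs. These terms are nonnegative, and each of the three pairings contributes at most $Q^2$. ∎

### 3.3 The Algorithm

Let $L=\lceil432/\epsilon^2\rceil$, and let $G$ be the least odd integer that is at least $2\log(1/\delta)$. The algorithm keeps $G$ groups of $L$ counters.

**Figure 1: The algorithm**

> **Initialize.** For each $g\le G$ and $\ell\le L$, set $Z_{g,\ell}=0$ and draw fresh independent seeds $s$ and $r$. These define a walk $S^{g,\ell}$ and signs $\xi_i^{g,\ell}$.
>
> **On reading $(i,c,\theta)$.** Compute $(x_i,x_i^3)$ once. For each $g$ and $\ell$, add $\theta\,\xi_i^{g,\ell}\,S^{g,\ell}(c)$ to $Z_{g,\ell}$.
>
> **Output.** Put $Y_g=\frac1L\sum_\ell Z_{g,\ell}^2$, and return $W=\operatorname{median}_gY_g$.

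### 3.4 Correctness

**Theorem 3** *For every input as in Section 2.1, the output satisfies $|W-F_1|\le\epsilon F_1$ with probability at least $1-\delta$.*

**Proof.** Fix one counter and drop $g$ and $\ell$. Since $S(0)=0$, missing tuples do no harm, and in any arrival order the counter ends at
$$Z=\sum_i\xi_i\Delta_i,\qquad\text{where }\Delta_i=S(a_i)-S(b_i).$$
If $F_1=0$, then every counter is zero and $W=0$. Assume $F_1>0$.

Put $Q=\sum_i\Delta_i^2$. By Proposition 1, $E[Q]=F_1$ and $Q\le18F_1$. Conditioning on $s$ and applying Proposition 2 gives
$$E[Z^2]=E[Q]=F_1,\qquad E[Z^4]\le3E[Q^2]\le54F_1E[Q]=54F_1^2 .$$

Hence $Y_g$ has mean $F_1$ and variance at most $54F_1^2/L\le\epsilon^2F_1^2/8$. By Chebyshev's inequality, $|Y_g-F_1|\ge\epsilon F_1$ with probability at most $1/8$. The median errs by this much only if at least half of the independent $Y_g$ do. A union bound over sets of groups shows that this has probability at most $2^G8^{-G/2}=2^{-G/2}\le\delta$. ∎

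### 3.5 Cost

**Theorem 4** *For $n,M\ge2$, $0<\epsilon<1$, and $0<\delta\le1/2$, the algorithm uses*
$$O\bigl((\log n+\log M)\log(1/\delta)/\epsilon^2\bigr)\text{ bits}\quad\text{and}\quad O\bigl(\log n+\log(M)\log(1/\delta)/\epsilon^2\bigr)\text{ time per tuple.}$$
*If the $a$-tuples and the $b$-tuples list the same indices in the same order, the $\log n$ term in the time can be dropped.*

**Proof.** There are $GL=O(\log(1/\delta)/\epsilon^2)$ counters. Each is an integer of magnitude at most $2nM$ and has $2m+2D$ bits of seed. The $G$ integers $LY_g$ needed for the output take $O(\log(nM/\epsilon))$ bits each. This gives the space bound.

Represent the field as $GF(2)[X]/(P)$, where $P$ has degree $D$ and $X$ generates the multiplicative group. Such a $P$ exists for every $D$, and exhaustive search finds one in $O(D)$ bits before the stream begins. Multiplication by $X$ is a shift and a conditional XOR. Horner's rule therefore multiplies two field elements in $O(D)$ time, and $x_i^3$ costs $O(\log n)$ once per tuple. For each counter, $\xi_i$ then takes a constant number of ANDs and bit counts, and $S(c)$ takes $O(\log M)$ time by (2).

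For the last claim, give the $t$-th listed index the label $X^t$. These labels are distinct because $2^D-1\ge n$. Unlisted indices have $\Delta_i=0$ and do not affect the analysis. For each of the two lists, store the current pair $(X^t,X^{3t})$. Four multiplications by $X$ advance it, in constant time. ∎

Theorems 3 and 4 prove the statement in the introduction, including the ordered case of [FKSV99, Theorem 12].

Two variants follow at once. For values in $\{-M,\dots,M\}$, take $4^m>2M$ and use $S(c+M)-S(M)$ in place of $S(c)$. Also, two parties who share the seeds and use the default labels can process $a$ and $b$ separately and add their counters afterward. This gives the sketching version [FKSV99, Theorem 14].

## 4 Related Work

### 4.1 Relationship with the Original Proof

The plan of summing $c$ pseudorandom signs for a value $c$, and then estimating a second moment, is due to [FKSV99]. Proposition 2 and the median of averages are from [AMS96].

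Our $V_j$ are also the variables of [FKSV99], in different coordinates. Their signs are $(-1)^{f(j)+\lambda(j)}$, where $f(j)$ is the parity of the number of nonzero base-4 digits of $j$ and $\lambda$ is a random affine function of the bits of $j$. Ours are $(-1)^{m+f(j\oplus s)}$. For bits $x,y,u,v$, we have
$$(x\oplus u)\vee(y\oplus v)\equiv(x\vee y)+(u\vee v)+xv+yu\pmod 2,$$
so the two families agree up to a sign that does not depend on $j$.

The proofs differ in two places.

* **The fourth moment.** Parts 1 and 2 of Proposition 1 give $E[(S(a)-S(b))^4]\le18(a-b)^2$. This replaces Proposition 6, Lemma 7, Theorems 8 and 9, and Claim 10 of [FKSV99]. Their constant is 4, and they use $72/\epsilon^2$ counters per group where we use $432/\epsilon^2$.
* **The seeds.** They derive a separate walk for each index from a master seed, and combine 3-wise independence within walks with 4-wise independence between seeds. We use one walk per counter and condition on it. The only probabilistic property of the walk that we need is $E[V_jV_{j'}]=0$ for $j\ne j'$.

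### 4.2 Range-Summable Variables and Self-Similar Walks

Rusu and Dobra [RD06] studied the variables of [FKSV99] under the name EH3. They gave a closed form for the sum over a block and used it for fast range summation, so the identity (1) is not new. Passing from block sums to a square-root bound on longer sums is the classical argument for the Rudin–Shapiro sequence [R59]. For $s=0$, the rescaled walk $S$ is Kiesswetter's nowhere differentiable function [K66], sampled on a grid. Products of two independent families of signs appear in the sketches of Indyk and McGregor [IM08].

What we add is the use of the worst-case square-root bound in place of the fourth-moment calculation, and the resulting reduction to a single shared walk. We have not found this argument in earlier work.

### 4.3 Other Approaches to the L¹ Difference

Indyk [I06] estimates the $L^1$ norm with Cauchy variables, which he discretizes and derandomizes with Nisan's generator. Kane, Nelson, and Woodruff [KNW10] replace the generator by bounded independence, using a Fourier-analytic approximation argument. Both works allow repeated updates to a coordinate, which our method does not. Nelson and Woodruff [NW09] obtain faster updates for small $\epsilon$, calling the algorithm of [FKSV99] as a subroutine.

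One can also use range-summable variables with more independence, built from Reed–Muller codes [CGLMS05] or by recursively splitting dyadic sums [GGIKMS02, MWXO22]. These require quadratic-form computations or sampling from conditional distributions.

The alternative closest to ours in simplicity sketches in the Haar basis, as in [CGS06, MWXO21]. The unary encoding of a value has $O(\log M)$ nonzero Haar coefficients, and each can be fed to the sketch of [AMS96]. One must then deal with irrational normalizations and hash $O(\log M)$ pairs of an index and a tree node for every tuple. Done directly in the model of Section 2.2, the field arithmetic alone costs $O(\log(M)\log(nM))$ per tuple, which the theorem does not allow for all parameters. Our algorithm hashes one index per tuple and makes one integer update per counter.
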